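\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Orac}{\mathbb{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fconv}{\mathcal{F}_{\mathrm{cv}}}
\newcommand{\Fstrong}{\mathcal{F}_{\mathrm{scv}}}
\newcommand{\Fsparse}{\mathcal{F}_{\mathrm{sp}}}
\newcommand{\inprod}[2]{\langle #1, #2 \rangle}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\zhat}{\widehat{z}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\bf\LARGE An elementary proof of the lower bounds on the oracle\\[4pt]
complexity of stochastic convex optimization}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

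\begin{abstract}
The minimax lower bounds of Agarwal, Bartlett, Ravikumar and Wainwright are a
standard benchmark for stochastic convex optimization. Their proof, like its
later simplifications, rests on information-theoretic bounds for testing biased
coins. In this paper, we prove their main theorem, with better constants, from a
union bound and the triangle inequality. The same lemma gives the lower bounds
for strongly convex functions and for functions with sparse minimizers.
\end{abstract}

\section{Introduction}

Stochastic gradient methods are used throughout statistics and machine learning,
and their convergence guarantees for convex problems have short proofs. Whether
these guarantees can be improved is a question about lower bounds. Nemirovski
and Yudin~\cite{NY} posed it in an oracle model, and showed that the error after
$T$ noisy gradient evaluations cannot in general decay faster than $1/\sqrt{T}$.
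Agarwal, Bartlett, Ravikumar and Wainwright~\cite{ABRW}, whom we abbreviate as
ABRW, determined how the error also depends on the dimension, on the norm used
to measure gradients, and on the largest $\ell_\infty$ ball inside the feasible
set.

The proofs of these lower bounds need more machinery than the upper bounds do.
ABRW index their hard functions by a packing of the hypercube, show that a good
optimizer must identify the biases of $d$ coins, and apply Fano's inequality,
with a separate argument for small $d$. The simplest later proofs known to us
replace the packing by Assouad's method; see Duchi, Jordan and
McMahan~\cite{DJM}, the lectures of Duchi~\cite{Duchi}, Levy and
Duchi~\cite{LD}, and Acharya et al.~\cite{ACMT}. That route still has several
steps. One bounds the optimality gap by a sum of testing errors, bounds each
testing error through a divergence, decomposes the divergence over the $T$
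rounds, estimates it for a biased coin, and tunes the bias.

In this paper, we remove the testing problem. Our oracle usually returns zero,
and otherwise returns one term of the objective, scaled up as far as the second
moment constraint permits. Each term contains one hidden sign. With probability
at least $1/2$, a given term is never returned, and the method's output is then
independent of its sign. This is the whole argument: no distance between
probability distributions appears, and no external result is needed. Three
choices of the terms give the two parts of the main theorem of ABRW and their
bound for sparse minimizers. Adding a fixed quadratic gives the strongly convex
bound.

The ingredients have clear precedents. Arguing from labels that were never
sampled, with most of the probability placed on an uninformative point, is
classical in learning theory~\cite{EHKV}. Oracles with rare but large answers
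are used in non-convex lower bounds~\cite{ACDFSW} and in one-dimensional bounds
for heavy-tailed noise (e.g.,~\cite{RFGS}). The closest construction is that of
Vural et al.~\cite{VYBVE}, who use such oracles to extend the main theorem of
ABRW to infinite variance, while retaining the packing and the reduction to
testing. The shattering condition that we use is a case of
fat-shattering~\cite{KS}, which Srebro and Sridharan~\cite{SS} related to oracle
complexity. Our contribution is to observe that, in the finite variance model
itself, these ideas combine to give the full dimension dependence with no
information theory.

Section~\ref{SecBackground} fixes the model, Section~\ref{SecResults} states the
bounds and compares them with those of ABRW, and Section~\ref{SecProofs} proves
them. The main theorem needs only Sections~\ref{SecBasic}
and~\ref{SecProofConvex}. An appendix treats oracles with uniformly bounded
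subgradients.

\paragraph{Notation:} Throughout, $p, q \in [1,\infty]$ satisfy $1/p + 1/q = 1$,
and $\Ball_\infty(r) = [-r,r]^d$. We write $e_1, \ldots, e_d$ for the standard
basis of $\real^d$, $\ones$ for the all-ones vector, and $\ones_B$ for the
indicator vector of a set $B$ of coordinates. We set $\sign(0) = 1$, and $\log$
is the natural logarithm.

\section{Background and problem formulation}
\label{SecBackground}

We work in the model of ABRW, which we recall here.

\subsection{Convex optimization in the oracle model}

Let $\Sset \subseteq \real^d$ be convex, and let $\F$ be a class of convex
functions on $\Sset$. A method $\mathcal{M}$ learns about an unknown $f \in \F$
by making $T \geq 1$ adaptive queries in $\Sset$ to an oracle $\phi$, and then
outputs a point $\xhat \in \Sset$. The minimax error is
\begin{equation*}
\epsilon^*_T(\F, \Sset; \phi) := \inf_{\mathcal{M}} \, \sup_{f \in \F} \,
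\E \Big[ f(\xhat) - \inf_{x \in \Sset} f(x) \Big].
\end{equation*}
We allow randomized methods and arbitrary outputs, so our lower bounds apply in
particular when $\xhat$ must be the last query, as in ABRW.

\subsection{Stochastic first-order oracles}

\begin{definition}
The class $\Orac_{p,L}$ consists of the oracles that answer a query $x$ about
$f$, using fresh randomness, with a pair $(\widehat{f}(x), \zhat(x))$ satisfying
\begin{equation*}
\E[\widehat{f}(x)] = f(x), \qquad \E[\zhat(x)] \in \partial f(x), \qquad
\E \|\zhat(x)\|_p^2 \leq L^2.
\end{equation*}
\end{definition}

\subsection{Function classes of interest}

\begin{definition}
The class $\Fconv(\Sset, L, p)$ contains the convex functions
$f: \Sset \to \real$ with $|f(x) - f(y)| \leq L \|x-y\|_q$ on $\Sset$. It has
the following two subclasses.
\begin{itemize}
\item[(a)] $\Fstrong(\Sset, p; L, \gamma)$ contains those
$f \in \Fconv(\Sset, L, p)$ for which $f - \frac{\gamma^2}{2}\|\cdot\|_2^2$ is
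convex.
\item[(b)] $\Fsparse(k; \Sset, L)$ contains those
$f \in \Fconv(\Sset, L, \infty)$ having a minimizer with at most $k$ non-zero
entries.
\end{itemize}
\end{definition}

It is enough to specify an oracle on a subfamily of the class. For any other
$f$, the oracle can return the exact value and a subgradient of $\ell_p$-norm at
most $L$. One exists at every point of $\Sset$, because
$x \mapsto \inf_{y \in \Sset} \{ f(y) + L\|x-y\|_q \}$ is a convex $L$-Lipschitz
extension of $f$ to $\real^d$.

\section{Main results and their consequences}
\label{SecResults}

The theorems are numbered as in ABRW. Each holds for every $T \geq 1$, with no
requirement that the dimension be large.

\subsection{Oracle complexity for convex Lipschitz functions}

We start with the main theorem.

\begin{theorem}
\label{ThmConvex}
Suppose that the convex set $\Sset \subseteq \real^d$ contains
$\Ball_\infty(r)$, where $r > 0$, and let $\Fconv = \Fconv(\Sset, L, p)$.
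\begin{itemize}
\item[(a)] For $1 \leq p \leq 2$,
\begin{equation*}
\sup_{\phi \in \Orac_{p,L}} \epsilon^*_T(\Fconv, \Sset; \phi) \; \geq \;
\min \bigg\{ L r \sqrt{\frac{d}{8T}}, \; \frac{Lr}{2} \bigg\}.
\end{equation*}
\item[(b)] For $2 < p \leq \infty$,
\begin{equation*}
\sup_{\phi \in \Orac_{p,L}} \epsilon^*_T(\Fconv, \Sset; \phi) \; \geq \;
\frac{L r \, d^{1-1/p}}{\sqrt{8T}}.
\end{equation*}
\end{itemize}
\end{theorem}

\paragraph{Remarks:} The bounds stated by ABRW are
\begin{equation*}
\min \bigg\{ c_0 L r \sqrt{\frac{d}{T}}, \; \frac{Lr}{144} \bigg\}
\qquad \mbox{and} \qquad
\min \bigg\{ c_0 \frac{L r d^{1-1/p}}{\sqrt{T}}, \;
\frac{L r d^{1-1/p}}{72} \bigg\}
\end{equation*}
for an unspecified universal constant $c_0$. Theorem~\ref{ThmConvex} implies
both, with $c_0 = 1/\sqrt{8}$. For the corresponding upper bounds, see
Appendix~C of their paper. ABRW also point out two features of their proof that
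go beyond the statement, and both can be retained.
\begin{enumerate}
\item[(a)] The bounds persist if the oracle hands over an entire random function
with mean $f$. Our proof covers this case without change.
\item[(b)] Up to constants, the bounds persist if higher moments of $\zhat$ are
constrained. The oracle in our main proof does not show this, since its rare
answers are large. Appendix~\ref{AppBounded} gives a short variant, again with
no divergences, in which $\|\zhat\|_p \leq L$ always holds.
\end{enumerate}

\subsection{Oracle complexity for strongly convex Lipschitz functions}

On $\Ball_\infty(r)$, the quadratic $\frac{\gamma^2}{2}\|x\|_2^2$ already has
Lipschitz constant $\gamma^2 r d^{1/p}$. We state the next result in terms of
the part of $L$ that remains.

\begin{theorem}
\label{ThmStrong}
Let $\Sset = \Ball_\infty(r)$ and $\Fstrong = \Fstrong(\Sset, p; L, \gamma)$
with $r, \gamma > 0$, and suppose that $L_0 := L - \gamma^2 r d^{1/p}$ is
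positive.
\begin{itemize}
\item[(a)] For $1 \leq p \leq 2$,
\begin{equation*}
\sup_{\phi \in \Orac_{p,L}} \epsilon^*_T(\Fstrong, \Sset; \phi) \; \geq \;
\min \bigg\{ \frac{L_0^2}{16 \gamma^2 T}, \; L_0 r \sqrt{\frac{d}{32T}}, \;
\frac{L_0^2}{8 \gamma^2 d}, \; \frac{L_0 r}{4} \bigg\}.
\end{equation*}
\item[(b)] For $2 < p \leq \infty$,
\begin{equation*}
\sup_{\phi \in \Orac_{p,L}} \epsilon^*_T(\Fstrong, \Sset; \phi) \; \geq \;
\min \bigg\{ \frac{L_0^2 \, d^{1-2/p}}{16 \gamma^2 T}, \;
\frac{L_0 r \, d^{1-1/p}}{\sqrt{32T}} \bigg\}.
\end{equation*}
\end{itemize}
\end{theorem}

\paragraph{Remark:} When $\gamma^2 r d^{1/p} \leq \frac{11}{12} L$, we have
$L_0 \geq L/12$, and we recover Theorem~2 of ABRW, including its explicit
constants $1/1152$ and $1/144$. This range contains the one reached by their
construction, which needs $4 \gamma^2 r d^{1/p}/L = 1 - \theta$ for some
$\theta \in [0,1)$. Their statement nominally allows
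$\gamma^2 r d^{1/p} \leq 4L$, but it cannot hold on all of that range. Indeed,
take $d = 1$ and $\gamma^2 r = L$. For any $f \in \Fstrong$, the convex function
$f(x) - \gamma^2 x^2/2$ has non-negative slope at $-r$ and non-positive slope at
$r$. It is therefore constant, and the output $\xhat = 0$ has no error.

\subsection{Oracle complexity for convex Lipschitz functions with sparse optima}

\begin{theorem}
\label{ThmSparse}
Suppose that the convex set $\Sset \subseteq \real^d$ contains
$\Ball_\infty(r)$, where $r > 0$. For each integer $1 \leq k \leq d/2$, the
class $\Fsparse = \Fsparse(k; \Sset, L)$ satisfies
\begin{equation*}
\sup_{\phi \in \Orac_{\infty,L}} \epsilon^*_T(\Fsparse, \Sset; \phi) \; \geq \;
\min \bigg\{ \frac{Lkr}{4} \sqrt{\frac{\log(d/k)}{T}}, \;
\frac{Lkr}{2} \bigg\}.
\end{equation*}
\end{theorem}

\paragraph{Remark:} This is Theorem~3 of ABRW, with $c_0 = 1/4$ and with $1/2$
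in place of $1/432$. Their proof uses a packing of sparse vectors and a separate
family of functions. Ours needs neither.

\section{Proofs of results}
\label{SecProofs}

Section~\ref{SecBasic} proves one lemma, and
Sections~\ref{SecProofConvex}--\ref{SecProofSparse} apply it.

\subsection{Framework and basic results}
\label{SecBasic}

\subsubsection{The hard functions and their oracle}

Fix an integer $m \geq 1$ and a scale $R > 0$. Suppose that we have vectors
$v_1, \ldots, v_m \in \real^d$, and a point $x_\alpha \in \Sset$ for each
$\alpha \in \{-1,+1\}^m$, obeying the shattering condition
\begin{equation}
\label{EqnShatter}
\|v_j\|_p \leq 1 \quad \mbox{and} \quad \inprod{v_j}{x_\alpha} = R \alpha_j
\qquad \mbox{for all $j$ and $\alpha$.}
\end{equation}
The basic example is $v_j = e_j$ and $x_\alpha = R\alpha$. Define
\begin{equation}
\label{EqnHard}
g_\alpha(x) := \frac{a}{n} \sum_{j=1}^m \big| \inprod{v_j}{x} - R\alpha_j \big|,
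\qquad \mbox{where } n := \max\{m, 2T\} \mbox{ and } a := L \sqrt{\frac{n}{m}}.
\end{equation}
These functions are distinct on $\Sset$, since $g_\alpha(x_\beta) = 0$ exactly
when $\alpha = \beta$. We view $g_\alpha$ as an average of $n$ terms, of which
the last $n - m$ are zero, and let the oracle sample one term.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Oracle for $g_\alpha$, at a query $x$}
\begin{enumerate}
\item[(a)] Draw $J$ uniformly from $\{1, \ldots, n\}$.
\item[(b)] If $J > m$, return $(0,0)$.
\item[(c)] If $J \leq m$, set $w = \inprod{v_J}{x} - R\alpha_J$ and return
$\big( a|w|, \; a \sign(w) \, v_J \big)$.
\end{enumerate}
}}
\end{center}

\subsubsection{A term that is never sampled cannot be optimized}

\begin{lemma}
\label{LemMain}
Under condition~\eqref{EqnShatter}, each $g_\alpha$ lies in
$\Fconv(\Sset, L, p)$ and is minimized at $x_\alpha$, and the oracle lies in
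$\Orac_{p,L}$. If $\alpha$ is uniform on $\{-1,+1\}^m$, then the output of any
method making $T$ queries satisfies
\begin{equation}
\label{EqnMain}
\E \big[ g_\alpha(\xhat) - g_\alpha(x_\alpha) \big] \; \geq \;
\frac{LR}{2} \sqrt{\frac{m}{n}} \; = \;
\min \bigg\{ LR \sqrt{\frac{m}{8T}}, \; \frac{LR}{2} \bigg\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $g_\alpha$ is convex and non-negative, vanishes at $x_\alpha$, and
has Lipschitz constant at most $am/n = L\sqrt{m/n} \leq L$. The oracle returns
the value and a subgradient of a uniformly chosen term, so it is unbiased, and
$\E\|\zhat\|_p^2 \leq (m/n) \, a^2 = L^2$.

Let $J_1, \ldots, J_T$ be the indices drawn by the oracle, and fix $j \leq m$.
By the union bound, with probability at least $1 - T/n \geq 1/2$, none of them
equals $j$. Condition on such a sequence of indices, on the method's internal
randomness, and on the signs $\alpha_i$ with $i \neq j$. The sign $\alpha_j$ is
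still uniform. No answer involves it, so the method makes the same queries and
returns the same $\xhat$ for both of its values. With
$u = \inprod{v_j}{\xhat}$, the conditional mean of $|u - R\alpha_j|$ is thus
\begin{equation*}
\tfrac{1}{2} |u - R| + \tfrac{1}{2} |u + R| \; \geq \; R.
\end{equation*}
Hence $\E |\inprod{v_j}{\xhat} - R\alpha_j| \geq R/2$. Summing over $j$ gives
$\E[g_\alpha(\xhat)] \geq \frac{am}{n} \cdot \frac{R}{2}$, which
is~\eqref{EqnMain}.
\end{proof}

A method's worst-case error is at least its average error. The right side
of~\eqref{EqnMain} is therefore a lower bound on the minimax error of any of our
classes that contains every $g_\alpha$.

\subsection{Proof of Theorem~\ref{ThmConvex}}
\label{SecProofConvex}

\paragraph{Part (a):} Apply Lemma~\ref{LemMain} with
\begin{equation}
\label{EqnChoiceA}
m = d, \qquad v_j = e_j, \qquad x_\alpha = r\alpha, \qquad R = r.
\end{equation}

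\paragraph{Part (b):} Apply Lemma~\ref{LemMain} with
\begin{equation}
\label{EqnChoiceB}
m = 1, \qquad v_1 = d^{-1/p} \ones, \qquad x_{\pm 1} = \pm r \ones, \qquad
R = r d^{1-1/p},
\end{equation}
so that $n = 2T$. In both parts, the points $x_\alpha$ lie in
$\Ball_\infty(r) \subseteq \Sset$ and satisfy~\eqref{EqnShatter},
and~\eqref{EqnMain} is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{ThmStrong}}

Let $s \in (0,r]$. Build $g_\alpha$ and its oracle from~\eqref{EqnChoiceA} in
part (a) and from~\eqref{EqnChoiceB} in part (b), with $(s, L_0)$ in place of
$(r, L)$. Then $\|x_\alpha\|_2^2 = ds^2$, and the bound~\eqref{EqnMain} equals
$\kappa s$, where
\begin{equation*}
\kappa = L_0 \min \bigg\{ \sqrt{\frac{d}{8T}}, \frac{1}{2} \bigg\}
\mbox{ in part (a),} \qquad
\kappa = \frac{L_0 d^{1-1/p}}{\sqrt{8T}} \mbox{ in part (b).}
\end{equation*}
Set $f_\alpha(x) := g_\alpha(x) + \frac{\gamma^2}{2}\|x\|_2^2$, and add the
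exact value and gradient of the quadratic to each answer. On $\Ball_\infty(r)$
we have $\|\gamma^2 x\|_p \leq L - L_0$. Hence $f_\alpha \in \Fstrong$, and the
new oracle lies in $\Orac_{p,L}$ by Minkowski's inequality.

The added terms do not depend on $\alpha$, so any method for the new oracle can
be simulated with the old one. Lemma~\ref{LemMain} then gives
\begin{equation*}
\E \Big[ f_\alpha(\xhat) - \min_{x \in \Sset} f_\alpha(x) \Big] \; \geq \;
\E \big[ f_\alpha(\xhat) - f_\alpha(x_\alpha) \big] \; \geq \;
\kappa s - \frac{\gamma^2 d s^2}{2}.
\end{equation*}
For $s = \min\{r, \kappa/(\gamma^2 d)\}$, the right side is at least
$\kappa s/2 = \min\{\kappa r/2, \; \kappa^2/(2\gamma^2 d)\}$. Substituting the
two values of $\kappa$ proves both parts. \qed

\subsection{Proof of Theorem~\ref{ThmSparse}}
\label{SecProofSparse}

Let $m = \lfloor \log_2(d/k) \rfloor \geq 1$. Since $k 2^m \leq d$, we can
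choose disjoint sets $B_\alpha$ of $k$ coordinates, one for each
$\alpha \in \{-1,+1\}^m$. Put
\begin{equation*}
v_j = \sum_{\beta \in \{-1,+1\}^m} \beta_j \ones_{B_\beta}, \qquad
x_\alpha = r \ones_{B_\alpha}, \qquad R = kr.
\end{equation*}
(This is the classical embedding of $\ell_1^m$ into $\ell_\infty^{2^m}$, with
each coordinate repeated $k$ times.) Condition~\eqref{EqnShatter} holds with
$p = \infty$. The minimizer $x_\alpha$ has $k$ non-zero entries, so
$g_\alpha \in \Fsparse$. The theorem follows from Lemma~\ref{LemMain}, because
$m \geq \frac{1}{2} \log_2(d/k) \geq \frac{1}{2} \log(d/k)$. \qed

\section{Discussion}

We have derived the three lower bounds from one estimate,
$LR \min\{1, \sqrt{m/T}\}$ up to a constant, in which $m$ counts the signs that
the feasible set can encode at scale $R$. The proof also shows where the square
root comes from: under a second moment constraint, an answer given with
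probability $m/n$ can be magnified by $\sqrt{n/m}$.

If the constraint is instead $\E\|\zhat\|_p^b \leq L^b$ for some $b \in (1,2]$,
we may take $a = L(n/m)^{1/b}$ in~\eqref{EqnHard}. The same proof gives the
bound $\frac{LR}{2} (m/n)^{1-1/b}$. For $T \geq d$, the
choices~\eqref{EqnChoiceA} and~\eqref{EqnChoiceB} then recover the heavy-tailed
rates $Lr (d/T)^{1-1/b}$ and $L r d^{1-1/p} / T^{1-1/b}$ of Vural et
al.~\cite{VYBVE}.

\appendix

\section{Lower bounds for bounded oracles}
\label{AppBounded}

Nothing in Section~\ref{SecProofs} depends on this appendix. Its purpose is to
show that large answers can be avoided, by making each hidden sign the majority
of many independent signs, most of which are never sampled. The argument adapts
the Rademacher complexity lower bounds of learning theory; see
Sridharan~\cite{Sridharan}.

\begin{lemma}
\label{LemBounded}
Under condition~\eqref{EqnShatter}, there are a random function
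$g \in \Fconv(\Sset, L, p)$, always minimized at one of the points $x_\alpha$,
and an unbiased oracle with $\|\zhat\|_p \leq L$, such that any method making
$T$ queries satisfies
\begin{equation*}
\E \Big[ g(\xhat) - \min_{x \in \Sset} g(x) \Big] \; \geq \;
\frac{LR}{13} \min \bigg\{ \sqrt{\frac{m}{T}}, \; 1 \bigg\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $N = \lceil 12T/m \rceil$, and let $(\xi_{jl})$ be an $m \times N$ array of
independent uniform signs, with row sums $Z_j$. Define
\begin{equation*}
g(x) := \frac{1}{mN} \sum_{j=1}^m \sum_{l=1}^N
L \big| \inprod{v_j}{x} - R \xi_{jl} \big|.
\end{equation*}
The oracle draws $(j,l)$ uniformly, and returns the value of that term and its
subgradient $L \sign(\inprod{v_j}{x} - R\xi_{jl}) \, v_j$.

Let $y_j(x)$ be the point of $[-R,R]$ nearest to $\inprod{v_j}{x}$. Since
$|\inprod{v_j}{x} - R\xi_{jl}| \geq R - \xi_{jl} \, y_j(x)$, we have
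\begin{equation}
\label{EqnLinear}
g(x) \; \geq \; LR - \frac{L}{mN} \sum_{j=1}^m Z_j \, y_j(x),
\end{equation}
with equality at every $x_\alpha$. In particular, $g$ determines the row sums,
and these determine the law of the answers, so the oracle is well defined.
Moreover, $g$ is minimized at the point $x_\alpha$ with
$\alpha_j = \sign(Z_j)$, and
\begin{equation}
\label{EqnGap}
g(\xhat) - \min_{x \in \Sset} g(x) \; \geq \;
\frac{L}{mN} \sum_{j=1}^m \big( R |Z_j| - Z_j \, y_j(\xhat) \big).
\end{equation}

We bound the two expectations in turn. We have $\E Z_j^2 = N$ and
$\E Z_j^4 \leq 3N^2$, so H\"older's inequality
$\E Z_j^2 \leq (\E|Z_j|)^{2/3} (\E Z_j^4)^{1/3}$ gives
$\E|Z_j| \geq \sqrt{N/3}$.

Next, let $W_j$ be the sum of the entries of row $j$ that were sampled, each
counted once. The sampled positions are independent of the array, so $\E W_j^2$
is the expected number of these entries, which is at most $T/m \leq N/12$.
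Condition on the sequence of sampled positions, on the signs found there, and on
the method's randomness. Then $\xhat$ is fixed and the remaining signs have mean
zero. Therefore
\begin{equation*}
\E[Z_j \, y_j(\xhat)] \; = \; \E[W_j \, y_j(\xhat)] \; \leq \;
R \sqrt{\E W_j^2} \; \leq \; R \sqrt{N/12}.
\end{equation*}
By~\eqref{EqnGap}, the expected error is at least
$\frac{LR}{N} \big( \sqrt{N/3} - \sqrt{N/12} \big) = LR/\sqrt{12N}$. The claim
follows from $N \leq 13 \max\{T/m, 1\}$.
\end{proof}

Using Lemma~\ref{LemBounded} in place of Lemma~\ref{LemMain} in
Sections~\ref{SecProofConvex}--\ref{SecProofSparse} proves all three theorems
for bounded oracles, with only the numerical constants changed. For
Theorems~\ref{ThmConvex} and~\ref{ThmSparse}, the constant $1/13$ still exceeds
the explicit constants $1/144$, $1/72$ and $1/432$ of ABRW.

\end{document}
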